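# The D-Induced Bi-Polar Theorem without Closure, and the Size of Its Dual Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the duality that Brinkhuis and Zhang attach to a bilinear mapping $\Re^n\times\Re^m\to\Re^k$ and a convex cone $\mathsf D\subseteq\Re^k$. Their bi-polar theorem recovers a convex cone up to closure, under a sufficient condition called dual surjectivity. For arbitrary $\mathsf D$, we give necessary and sufficient conditions for this conclusion, for the exact recovery of all convex cones, and for the exact recovery of all pointed convex cones. For the lexicographic cone $\mathsf D$ and $n\ge2$, we determine the triples $(n,m,k)$ for which almost every bilinear mapping has each of these properties. For pointed cones and $k\ge n+\sqrt n$, the threshold is $m=n^2/2+n^{3/2}+O(n)$. Finally, we show that the least $m$ for which some $\mathsf D$ and some bilinear mapping recover all convex cones exactly is $(1/2+o(1))n^2$. This is asymptotically half the dimension used by the known lexicographic polarity.

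**Keywords:** Convex cones, bi-polar theorem, lexicographic order, linear spaces of matrices.

**AMS subject classification:** 46A20, 52A20, 90C25.

## 1 Introduction

A duality for convex cones is useful to the extent that a cone can be recovered from its dual. Brinkhuis and Zhang [3] proposed a general duality in which the inner product is replaced by a vector-valued bilinear mapping, and the half-line by a convex cone $\mathsf D$. Their main result, Theorem 2.3 of [3], states that the second dual of a convex cone $U$ has the same closure as $U$, provided that the mapping is *dual surjective*. This hypothesis requires the dual space to supply a rank-one operator for every half-space. It is natural to ask whether the hypothesis is needed, whether the closure can be removed, and how large the dual space must then be.

The closest earlier work on removing the closure comes from lexicographic separation, developed by Hammer [6], Martínez-Legaz [7], and Martínez-Legaz and Singer [8]. Benavoli, Facchini, Vicente-Pérez and Zaffalon [1] used it to obtain a closure-free bi-polar theorem for convex cones in $\Re^n$ that omit their apex. Gorokhovik [5] gives infinite-dimensional representations of this kind. The dual space in [1] consists of all $n\times n$ matrices. The separating matrices may be taken orthogonal, but they still span a space of dimension $n^2$, so this does not give a smaller bilinear duality.

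In this paper we first characterize the bilinear mappings for which the bi-polar theorem holds, with or without closure. This step is a short consequence of lexicographic separation, and it contains the theorem of [3]. The main work lies in deciding when the resulting conditions can be met. For the lexicographic order we find the exact dimensions in which they hold for almost every mapping. In particular, for $n\ge6$, all pointed cones can be recovered exactly by a dual space that contains no rank-one operator at all. We then show that exact recovery needs a dual space of dimension at least $n(n+1)/2$, whatever $\mathsf D$ is. For a suitable $\mathsf D$ and a suitable mapping, dimension $n^2/2+O(n^{5/3})$ suffices for all convex cones. We are not aware of earlier results on these dimension questions.

The organization of the paper is as follows. Section 2 contains the characterization. Section 3 treats generic bilinear mappings, and Section 4 the smallest possible dual space. Section 5 lists the questions that remain open.

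**Notations:** Convex cones contain the origin and need not be closed. A cone $U$ is *pointed* if $U\cap(-U)=\{0\}$. The lexicographic cone $\Lambda_r\subseteq\Re^r$ consists of $0$ and the vectors whose first nonzero entry is positive; both $\Lambda_r$ and its complement are convex. We write $e_i$ for the $i$th unit vector, $u_+=\max\{u,0\}$, and $Z\bullet S$ for the entry-wise inner product of matrices. Throughout, $n\ge2$ and $N=n(n-1)/2$.

## 2 Dual surjectivity of higher order

Let $\mathcal X=\Re^n$, $\mathcal Y=\Re^m$ and $\mathcal W=\Re^k$. Let $\mathsf D\subseteq\mathcal W$ be a convex cone, and put $L=\mathsf D\cap(-\mathsf D)$. We write a bilinear mapping as
$$\langle x,y\rangle=T_yx,$$
where $T_y\in\Re^{k\times n}$ depends linearly on $y$. Following [3], for a convex cone $U\subseteq\mathcal X$ let
$$U^*_{\mathsf D}=\{y\mid T_yU\subseteq\mathsf D\},\qquad U^{**}_{\mathsf{DD}}=\{x\mid T_yx\in\mathsf D\text{ for all }y\in U^*_{\mathsf D}\}.$$
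The second dual contains $U$ and is monotone in $U$. We consider three forms of the bi-polar theorem:

- $(B_{\rm cl})$: $\operatorname{cl}U^{**}_{\mathsf{DD}}=\operatorname{cl}U$ for every convex cone $U\subseteq\mathcal X$;
- $(B_{\rm all})$: $U^{**}_{\mathsf{DD}}=U$ for every convex cone $U\subseteq\mathcal X$;
- $(B_{\rm pt})$: $U^{**}_{\mathsf{DD}}=U$ for every pointed convex cone $U\subseteq\mathcal X$.

The first is the conclusion of [3]. The last already recovers every nonempty convex set $S\subseteq\Re^{n-1}$, because the cone generated by $\{1\}\times S$ is pointed.

For $A\in\Re^{r\times n}$ of rank $r\ge1$, we call $H(A)=\{x\mid Ax\in\Lambda_r\}$ a *lexicographic half-space of rank $r$*. Gram–Schmidt orthonormalization of the rows of $A$ does not change $H(A)$. The following lemma is the conic form of lexicographic separation [7, 8]. It holds in every positive dimension, and we include its proof for completeness.

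**Lemma 2.1** *Let $U$ be a convex cone and $z\notin U$. Then some lexicographic half-space contains $U$ but not $z$. If $U$ is pointed, it can be chosen of full rank.*

**Proof.** Suppose that rows $a_1^T,\dots,a_i^T$ have been chosen and that $z$ lies in their common null space $\mathcal X_i$, where $\mathcal X_0=\mathcal X$. The convex cone $(U\cap\mathcal X_i)-\Re_+z$ does not contain $z$. Hence some nonzero $a_{i+1}\in\mathcal X_i$ is nonnegative on it. If $a_{i+1}^Tz<0$, we stop. Otherwise $z\in\mathcal X_{i+1}$, and we continue. Since $z\neq0$, the process stops, with $U\subseteq H(A)$ and $z\notin H(A)$.

If $U$ is pointed, then $U\cap\mathcal X_i\ne\mathcal X_i$ whenever $\mathcal X_i\ne\{0\}$. So we can keep appending nonzero vectors $a_{i+1}\in\mathcal X_i$ that are nonnegative on $U\cap\mathcal X_i$, until the rank is full. **Q.E.D.**

**Definition 2.2** *A matrix $B=[b_1,\dots,b_r]\in\Re^{k\times r}$ is a* $\mathsf D$-chain *if $-b_r\notin\mathsf D$ and*
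$$b_i+\operatorname{span}\{b_{i+1},\dots,b_r\}\subseteq\mathsf D,\qquad i=1,\dots,r.$$
*A matrix $A\in\Re^{r\times n}$ of rank $r$ is* represented *if there are $y\in\mathcal Y$ and a $\mathsf D$-chain $B$ with*
$$(T_y-BA)\,\mathcal X\subseteq L.\tag{1}$$
*The bilinear mapping is* dual surjective of order $r$ *if every such $A$ is represented.*

The condition of [3] asks that for every $a$ one can solve $T_y=ba^T$ with $b\in\mathsf D$ and $-b\notin\operatorname{cl}\mathsf D$. It implies dual surjectivity of order one. The two conditions coincide when $\mathsf D$ is closed and pointed.

**Lemma 2.3** *For $H=H(A)$, the following are equivalent:* (a) *$A$ is represented;* (b) *$H=T_y^{-1}(\mathsf D)$ for some $y$;* (c) *$H^{**}_{\mathsf{DD}}=H$.*

**Proof.** Assume (a). The definition of a chain gives $B\Lambda_r\subseteq\mathsf D$. If $w\notin\Lambda_r$, then $-w-\epsilon e_r\in\Lambda_r$ for some $\epsilon>0$. In that case $Bw\in\mathsf D$ would imply
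$$-\epsilon b_r=Bw+B(-w-\epsilon e_r)\in\mathsf D,$$
which is excluded. So $B^{-1}(\mathsf D)=\Lambda_r$. Now (b) follows from (1) and $\mathsf D+L=\mathsf D$.

If (b) holds, then $y\in H^*_{\mathsf D}$, so $H^{**}_{\mathsf{DD}}\subseteq T_y^{-1}(\mathsf D)=H$. This gives (c).

Assume (c), and choose $x_i$ with $Ax_i=e_i$. Since $-x_r\notin H$, there is $y\in H^*_{\mathsf D}$ with $-T_yx_r\notin\mathsf D$. The vectors $b_i=T_yx_i$ form a $\mathsf D$-chain, because $x_i+\operatorname{span}\{x_{i+1},\dots,x_r\}\subseteq H$. Moreover, $T_y$ maps the subspace $\ker A\subseteq H$ into $L$. This proves (1). **Q.E.D.**

**Theorem 2.4** *For any convex cone $\mathsf D$ and any bilinear mapping:*

**(i)** *$(B_{\rm cl})$ holds if and only if the mapping is dual surjective of order $1$;*

**(ii)** *$(B_{\rm all})$ holds if and only if it is dual surjective of each of the orders $1,\dots,n$;*

**(iii)** *$(B_{\rm pt})$ holds if and only if it is dual surjective of order $n$.*

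**Proof.** Lexicographic half-spaces of rank $1$ are closed, and those of rank $n$ are pointed. Thus each property implies $H^{**}_{\mathsf{DD}}=H$ for all $H$ of the indicated ranks. Lemma 2.3 then gives necessity.

Conversely, let $z\notin\operatorname{cl}U$ in case (i), and $z\notin U$ in the other cases. By ordinary separation or by Lemma 2.1, some $H$ of an indicated rank contains $U$ but not $z$. By Lemma 2.3, $U^{**}_{\mathsf{DD}}\subseteq H^{**}_{\mathsf{DD}}=H$. Hence $z\notin U^{**}_{\mathsf{DD}}$. **Q.E.D.**

Part (i) contains Theorem 2.3 of [3], and shows that its hypothesis is necessary when $\mathsf D$ is closed and pointed.

The other two properties require a non-closed $\mathsf D$, since otherwise every second dual is closed. For this reason we have avoided the identity $\operatorname{cl}U^*_{\mathsf D}=U^*_{\operatorname{cl}\mathsf D}$ of Proposition 2.1 in [3]. That identity fails for $U=\mathcal X=\mathcal Y$, $\langle x,y\rangle=(0,x^Ty)$ and $\mathsf D=\{w\in\Re^2\mid w_1>0\}\cup\{0\}$.

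**Example.** Let $\mathsf D=\Lambda_{2n-1}$, and let
$$T_y=\begin{bmatrix}P\\ cI_n\end{bmatrix},\qquad y=(P,c)\in\Re^{(n-1)\times n}\times\Re .$$
If $A$ has rank $r<n$, take $c=0$ and let $P$ be $A$ padded with zero rows. If $r=n$, let $P$ consist of the first $n-1$ rows of $A$, and choose $c=\pm1$ with $cA^{-1}e_n\in\Lambda_n$. In both cases $T_y^{-1}(\mathsf D)=H(A)$. So $(B_{\rm all})$ holds with $m=n^2-n+1$.

## 3 Generic bilinear mappings

In this section $\mathsf D=\Lambda_k$, so that $L=\{0\}$. The bilinear mappings form a vector space of dimension $knm$, and "almost every" refers to Lebesgue measure on this space.

**Theorem 3.1** *Let $\mathsf D=\Lambda_k$.*

**(i)** *Almost every bilinear mapping satisfies $(B_{\rm cl})$ if and only if $m>k(n-1)$.*

**(ii)** *Almost every bilinear mapping satisfies $(B_{\rm all})$ if and only if $k\ge n$ and $m\ge\max\{n^2,\,k(n-1)+1\}$.*

**(iii)** *Almost every bilinear mapping satisfies $(B_{\rm pt})$ if and only if*
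$$\sum_{t=1}^{k-n+1}\big(m-N-t(n-1)\big)_+>N,\tag{2}$$
*where the sum is zero for $k<n$.*

We prepare for the proof with some observations and two propositions.

A matrix is a $\Lambda_k$-chain exactly when its columns are nonzero, their leading entries are positive, and these entries occur in rows $p_1<\dots<p_r$. Indeed, for nonzero $b_{i+1}\in\Lambda_k$, the vectors $b_i-\lambda b_{i+1}$ can all lie in $\Lambda_k$ only if $b_i$ has a positive leading entry in an earlier row. The converse is clear.

In a matrix $S$ with $r$ columns, we say that position $(j,i)$ is *above*, *on* or *below diagonal $t$* according as $j<i+t$, $j=i+t$ or $j>i+t$. If $t\ge0$ and $S$ has at least $r+t$ rows, let $d_t(S)\in\Re^r$ be the vector of entries on diagonal $t$, and let $\sigma_t(S)$ be their sum. A matrix that vanishes above diagonal $t$ and has $d_t(S)=(1,\dots,1)^T$ is a chain.

We use the following standard facts about semialgebraic sets; see Sections 2.2, 2.8 and 9.3 of [2]. Projections preserve semialgebraicity and do not increase dimension. If a semialgebraic map has image of dimension at most $p$ and fibres of dimension at most $q$, then its domain has dimension at most $p+q$. A semialgebraic set of positive codimension has measure zero.

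**Proposition 3.2** *Let $1\le r\le\min\{n,k\}$ and $m_0=m-k(n-r)-\binom r2$. If*
$$\sum_{t=1}^{k-r+1}\big(m_0-t(r-1)\big)_+>r(n-r)+\binom r2,\tag{3}$$
*then almost every bilinear mapping is dual surjective of order $r$.*

**Proof.** It suffices to represent the $r\times n$ matrices $A$ with orthonormal rows. They form a manifold whose dimension is the right-hand side of (3).

Fix such an $A$, and complete $A^T$ to an orthogonal matrix $Q$. Let $S_y$ consist of the first $r$ columns of $T_yQ$. Let $\mathcal Y_t$ be the subspace of those $y$ for which the last $n-r$ columns of $T_yQ$ vanish and $S_y$ vanishes above diagonal $t$. Then $\dim\mathcal Y_0\ge m_0$, and $T_y=S_yA$ for $y\in\mathcal Y_t$.

Suppose that $A$ is not represented. Then none of the maps
$$\mathcal Y_t\to\Re^r,\qquad y\mapsto d_t(S_y),\qquad t=0,\dots,k-r,$$
is surjective. The kernel of the $t$th map is $\mathcal Y_{t+1}$. Therefore $\dim\mathcal Y_t\ge m_0-t(r-1)$.

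The $kn$ entries of $T_yQ$ are linear forms in $y$, and choosing $T$ amounts to choosing these forms freely. Choose first the forms that define $\mathcal Y_0$, then those on diagonal $0$ of $S_y$, then those on diagonal $1$, and so on. The space $\mathcal Y_t$ is determined before diagonal $t$ is chosen.

Among $r\times p$ matrices, those of rank less than $r$ have codimension $(p-r+1)_+$. Hence, given failure of surjectivity at the earlier stages, failure at stage $t$ has codimension at least $(m_0-(t+1)(r-1))_+$. Summing over $t$, the mappings that do not represent $A$ have codimension at least the left-hand side of (3).

The pairs $(A,T)$ such that $T$ does not represent $A$ form a semialgebraic set. By (3), its dimension is less than $knm$. Its projection to the space of mappings therefore has measure zero. **Q.E.D.**

We next show that this count is exact for $r=n$. The proof certifies the rank of a derivative by a packing argument, a strategy familiar from the study of secant varieties; see, e.g., [4].

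**Proposition 3.3** *If (2) fails, then there is a nonempty open set of bilinear mappings that are not dual surjective of order $n$.*

**Proof.** If $k<n$, there is no chain with $n$ columns. Suppose next that $k\ge n$ and $m\le N$. For a nonempty open set of mappings, the $N$ entries of $T_y$ above diagonal $0$ vanish simultaneously only at $y=0$. For these mappings the identity matrix is not represented. So assume $h:=k-n\ge0$ and $m>N$.

*Step 1: an obstruction.* Suppose that $Q$ is invertible and that $Z_0,\dots,Z_h\in\Re^{k\times n}$ satisfy
$$Z_s\bullet(T_yQ)=0\qquad\text{for all }y\in\mathcal Y,\ s=0,\dots,h,\tag{4}$$
where $Z_s$ vanishes below diagonal $s$ and is strictly positive on it. We claim that $Q^{-1}$ is not represented.

Otherwise some $T_yQ$ is a chain, with leading rows $p_1<\dots<p_n$. Put $s=p_1-1$, so that $0\le s\le h$. Then $T_yQ$ vanishes above diagonal $s$, and $d_s(T_yQ)$ is nonnegative and nonzero. Thus $Z_s\bullet(T_yQ)>0$, contradicting (4).

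*Step 2: a special family of matrices.* Put
$$\delta_t=(m-N-t(n-1))_+,\qquad \mu_t=\delta_t-\delta_{t+1}\ \ (0\le t\le h),\qquad \mu_{h+1}=\delta_{h+1}.$$
Then $\mu_t\le n-1$ for $t\le h$. If $t\ge1$ and $\mu_t>0$, then $\mu_{t-1}=n-1$. Since (2) fails, we also have
$$\sum_{t=0}^{h+1}\mu_t=m-N,\qquad \sum_{t=1}^{h+1}t\mu_t=\sum_{t=1}^{h+1}\delta_t\le N.\tag{5}$$

Let $\mathcal V_t$ be the space of $k\times n$ matrices that vanish above diagonal $t$ and satisfy $\sigma_0=\dots=\sigma_h=0$. Let $\mathcal E$ be the space of strictly upper triangular $n\times n$ matrices. We claim that there are matrices $M_{t,\alpha}\in\mathcal V_t$, for $0\le t\le h+1$ and $1\le\alpha\le\mu_t$, such that:

(a) for each $t\le h$, the $\mu_t$ vectors $d_t(M_{t,\alpha})$ are linearly independent;

(b) the linear forms $E\mapsto\sigma_s(M_{t,\alpha}E)$ on $\mathcal E$, for $0\le s<t\le h+1$ and $1\le\alpha\le\mu_t$, are linearly independent.

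Each condition says that some minor is nonzero. So it suffices to satisfy them separately, as a generic choice then satisfies both. Condition (a) can be met because $d_t(\mathcal V_t)$ has dimension $n-1$.

For (b), consider the $N$ strictly upper triangular positions, which lie in $n-1$ rows. We pack into them disjoint horizontal segments, $\mu_t$ of length $t$ for each $t=1,\dots,h+1$. Place the segments in order of decreasing length, each at the left end of the free part of any row that has room.

Suppose that a segment of length $t$ fits nowhere. Then at most $(n-1)(t-1)$ positions are free. But the unplaced segments have total length at least $t+(n-1)(t-1)$, since for $t\ge2$ they include $n-1$ segments of length $t-1$. This contradicts (5). So the packing exists.

Let segment $(t,\alpha)$ occupy columns $j-t+1,\dots,j$ of row $l$. Then $l+t\le j\le n$. Define
$$M_{t,\alpha}=\begin{cases}e_je_l^T-e_{n+j-l}\,e_n^T,& j-l\le h,\\ e_je_l^T,& j-l>h.\end{cases}$$
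This matrix belongs to $\mathcal V_t$. Since the last row of $E\in\mathcal E$ is zero,
$$\sigma_s(M_{t,\alpha}E)=E_{l,j-s},\qquad s=0,\dots,t-1.$$
Thus the forms in (b) are distinct coordinates on $\mathcal E$, and the claim follows.

*Step 3: perturbation.* Fix matrices satisfying (a) and (b). By (5), we can define a mapping $T^0$ on a basis of $\mathcal Y$ as follows. Send $N$ basis vectors to the $N$ matrix units above diagonal $0$. Label the remaining basis vectors $y_{t,\alpha}$, and send $y_{t,\alpha}$ to $M_{t,\alpha}$. Inspecting the diagonals in turn and using (a), we obtain, for $0\le s\le h$,
$$\{y\mid T^0_y\text{ vanishes on and above diagonal }s\}=\operatorname{span}\{y_{t,\alpha}\mid t>s\}.\tag{6}$$

Let $Z^0_s$ have ones on diagonal $s$ and zeros elsewhere. Then (4) holds for $T=T^0$, $Q=I$ and $Z_s=Z_s^0$. Write $Q=I+E$ with $E\in\mathcal E$. Regard (4) as a system of $(h+1)m$ equations in $E$ and in the matrices $Z_s$ vanishing below diagonal $s$, with $T$ as a parameter. Its derivative at the solution just found is
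$$(\dot E,\dot Z_0,\dots,\dot Z_h)\longmapsto\Big(y\mapsto\sigma_s(T^0_y\dot E)+\dot Z_s\bullet T^0_y\Big)_{s=0}^h .$$

The term $\dot Z_s\bullet T_y^0$ ranges over all linear forms that vanish on the subspace (6). By (b), the restrictions of the terms $\sigma_s(T_y^0\dot E)$ to these subspaces can be prescribed simultaneously. So the derivative is surjective.

By the implicit function theorem, for every $T$ near $T^0$ the system (4) has a solution with each $Z_s$ near $Z_s^0$, and hence positive on diagonal $s$. Step 1 now applies. **Q.E.D.**

**Proof of Theorem 3.1.** We use Theorem 2.4 throughout. Part (iii) follows from Proposition 3.2 with $r=n$ and from Proposition 3.3.

For (i), let $m>k(n-1)$. For almost every $T$, the space $\{T_y\mid y\in\mathcal Y\}$ has codimension less than $k$. For every $a\ne0$ it therefore contains a nonzero matrix $ba^T$. After a change of sign, $b\in\Lambda_k$. If instead $m\le k(n-1)$, then for almost every $T$ the first $n-1$ columns of $T_y$ vanish only at $y=0$. Then $e_n^T$ is not represented.

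For (ii), note that for $k=n$ condition (2) reads $m\ge n^2$, and that $k(n-1)+1\ge n^2$ for $k>n$. Necessity thus follows from (i) and (iii). If $k=n$ and $m\ge n^2$, then for almost every $T$ all $n\times n$ matrices occur as $T_y$, so every $A$ is represented.

It remains to verify (3) for $1\le r\le n$ when $k>n$ and $m>k(n-1)$. In this case
$$m_0-t(r-1)\ge1+(r-1)(k-r/2-t).$$
Summing over $t$, the left-hand side of (3) is at least
$$(k-r+1)\beta\ge(n-r)\beta+2\beta,\qquad\text{where }\beta=1+\tfrac12(r-1)(k-2).$$
We have $2\beta\ge2+(r-1)^2>\binom r2$. If $r<n$, then $\beta\ge r$, since either $r=1$ or $k\ge4$. This proves (3). **Q.E.D.**

**Corollary 3.4** *Let $\mathsf D=\Lambda_k$, $q=\lceil\sqrt n\,\rceil$ and $k\ge n+q-1$. The least $m$ for which almost every bilinear mapping satisfies $(B_{\rm pt})$ obeys*
$$N+(n-1)\sqrt n<m\le N+(n-1)(q+1).$$
*If $n\ge6$, then for this $m$ and almost every mapping, no $T_y$ has rank one.*

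**Proof.** With $u=(m-N)/(n-1)$, condition (2) reads $\sum_{t=1}^{k-n+1}(u-t)_+>n/2$. The sum is at most $(u_+)^2/2$, and it equals $q(q+1)/2>n/2$ at $u=q+1$. This gives both bounds.

For $n\ge6$ the upper bound implies $m\le(k-1)(n-1)$. For a fixed unit vector $y$, the condition $\operatorname{rank}T_y\le1$ has codimension $(k-1)(n-1)$. The unit sphere of $\mathcal Y$ has the smaller dimension $m-1$, and the last assertion follows. **Q.E.D.**

For instance, when $n=10$ and $k\ge12$, the threshold in (2) is exactly $m=79$. Almost every mapping of this size recovers all pointed cones in $\Re^{10}$, although the equation $T_y=ba^T$ required in [3] has no solution with $a\ne0$ and $b\ne0$.

## 4 The smallest dual space

We now allow arbitrary $k$, arbitrary $\mathsf D$, and non-generic mappings. We begin with a lower bound.

**Theorem 4.1** *Let $\mathsf D$ be any convex cone. If the bilinear mapping is dual surjective of order $r$, then*
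$$m\ge n+(n-1)+\dots+(n-r+1).$$

**Proof.** The image of $\mathsf D$ in $\mathcal W/L$ is pointed, and this quotient is nonzero because a chain exists. By Lemma 2.1, the image lies in the lexicographic cone for suitable coordinates. The quotient map takes $\mathsf D$-chains to chains for that cone, and it turns (1) into an equality of operators. So we may assume $\mathsf D=\Lambda_k$.

By Lemma 2.3, it suffices to prove the following statement for all $n\ge r\ge1$. Let $\mathcal M$ be a linear space of maps $\Re^n\to\Re^k$ such that each lexicographic half-space of rank $r$ equals $S^{-1}(\Lambda_k)$ for some $S\in\mathcal M$. Then $\dim\mathcal M\ge n+\dots+(n-r+1)$. We use induction on $r$.

Let $\mathcal M_j$ consist of the members of $\mathcal M$ whose first $j-1$ rows vanish. Let $R_j\subseteq\Re^n$ be the space of their $j$th rows. If $S^{-1}(\Lambda_k)=H(A)$, then taking closures shows that the first nonzero row of $S$ is a positive multiple of the first row of $A$. Hence the finitely many subspaces $R_j$ cover $\Re^n$, and one of them equals $\Re^n$. Let $j$ be the first such index. Then
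$$\dim\mathcal M\ge\dim\mathcal M_j=n+\dim\mathcal M_{j+1},\tag{7}$$
which settles the case $r=1$.

Let $r\ge2$, and choose $a\ne0$ outside $R_1\cup\dots\cup R_{j-1}$. Consider any lexicographic half-space $H'$ of rank $r-1$ in $a^\perp$, defined by vectors $a_2,\dots,a_r\in a^\perp$. Choose $S_+,S_-\in\mathcal M$ for the two half-spaces defined by $\pm a,a_2,\dots,a_r$.

By the choice of $a$, both $S_+$ and $S_-$ lie in $\mathcal M_j$. Their $j$th rows are $\pm\lambda_\pm a^T$ with $\lambda_\pm\ge0$. So some convex combination $S$ of them lies in $\mathcal M_{j+1}$.

Both $S_+$ and $S_-$ map $H'$ into $\Lambda_k$, and $a^\perp\setminus H'$ into the complement of $\Lambda_k$. Since $\Lambda_k$ and its complement are convex, $S$ does the same. Thus the restrictions of $\mathcal M_{j+1}$ to $a^\perp$ satisfy the hypothesis for $(n-1,r-1)$. The induction hypothesis and (7) complete the proof. **Q.E.D.**

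By Theorem 3.1(ii), generic mappings into $\Lambda_k$ cannot be relied upon for $(B_{\rm all})$ when $m<n^2$. Non-pointed cones call for operators of low rank, and a small generic space has too few of them. We therefore use linear constraints arranged in a staircase, so that a matrix supported in its first few rows is subject to only a few of them.

**Theorem 4.2** *Let $h$ be a positive integer with $\binom{h+2}3>N$, and let $k=n+h$ and $\mathsf D=\Lambda_k$. Then there is a bilinear mapping with*
$$m=\frac{n(n+1)}2+hn$$
*that satisfies $(B_{\rm all})$.*

**Proof.** Take an index set in which each index $\alpha$ has a *start* $s(\alpha)\in\{h+2,\dots,k\}$, with exactly $j-h-1$ indices of start $j$. There are $N$ indices in all. Let $\mathcal Z$ be the vector space of families $Z=(Z^\alpha)$ of $k\times n$ matrices such that the rows of $Z^\alpha$ before row $s(\alpha)$ vanish. Given $Z\in\mathcal Z$, put
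$$\mathcal Y=\{Y\in\Re^{k\times n}\mid Z^\alpha\bullet Y=0\text{ for all }\alpha\},\qquad\langle x,Y\rangle=Yx .$$

At most $n-1$ indices share any start $j$, so their $j$th rows are independent for almost every $Z$. For such $Z$ all the $Z^\alpha$ are independent, and $\dim\mathcal Y=kn-N=n(n+1)/2+hn$. By Theorem 2.4, it remains to show that, for each $r$, almost every $Z$ gives dual surjectivity of order $r$.

If $r\le h$, then $A$ padded with zero rows lies in $\mathcal Y$, so $A$ is represented. Let $r>h$, and suppose that some $A$ with orthonormal rows $a_1^T,\dots,a_r^T$ is not represented.

*Step 1: certificates of failure.* Let $J=\{\alpha\mid s(\alpha)\le r+h\}$. For $\lambda\in\Re^J$, let $G(\lambda)$ consist of the first $r+h$ rows of $\sum_{\alpha\in J}\lambda_\alpha Z^\alpha A^T$.

Fix $t\in\{0,\dots,h\}$. Consider the $k\times r$ matrices $B$ that have ones on diagonal $t$, vanish above it, and vanish after row $r+h$. They are all chains, so none of them satisfies $BA\in\mathcal Y$. The constraints with $\alpha\notin J$ hold automatically. Therefore the linear system
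$$(Z^\alpha A^T)\bullet B=0,\qquad\alpha\in J,$$
in the free entries of $B$ is inconsistent. Hence there is $\lambda_t\in\Re^J$ such that
$$G(\lambda_t)\text{ vanishes below diagonal }t,\qquad\sigma_t(G(\lambda_t))\neq0.\tag{8}$$

Let $s_t$ be the least start in the support of $\lambda_t$. Among all solutions of (8), choose $\lambda_t$ with $s_t$ as large as possible. The rows of $G(\lambda_t)$ before row $s_t$ vanish, and diagonal $t$ ends in row $r+t$. So
$$h+2\le s_t\le r+t.\tag{9}$$

*Step 2: independence.* Write $\lambda^{\le j}$ for the restriction of $\lambda$ to the indices of start at most $j$. We claim that, for each $j\le r+h$,
$$\text{the vectors }\lambda_t^{\le j}\text{ with }s_t\le j\text{ are linearly independent.}\tag{10}$$

Suppose there is a nontrivial relation among them, and let $t$ be the largest index involved. Form the same combination $\lambda$ of the unrestricted vectors. For $t'<t$, the matrix $G(\lambda_{t'})$ vanishes on and below diagonal $t$. So $\lambda$ again satisfies (8) for $t$. But every start in its support exceeds $j\ge s_t$, contrary to the choice of $\lambda_t$. This proves (10).

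*Step 3: counting dimensions.* Fix one of the finitely many sequences $(s_0,\dots,s_h)$ allowed by (9). Let $\mathcal P$ be the semialgebraic set of tuples $(A,\lambda_0,\dots,\lambda_h)$ such that $A$ has orthonormal rows, each $\lambda_t$ is supported on starts at least $s_t$, and (10) holds. The matrices $A$ form a manifold of dimension $\sum_{i=1}^r(n-i)\le N$. Hence
$$\dim\mathcal P\le N+\sum_{t=0}^h\sum_{j=s_t}^{r+h}(j-h-1).\tag{11}$$

Let $z_j^\alpha\in\Re^n$ denote row $j$ of $Z^\alpha$. For a fixed point of $\mathcal P$, condition (8) imposes on $Z$ the linear equations
$$\sum_{s(\alpha)\le j}\lambda_{t,\alpha}\,a_i^Tz_j^\alpha=0,$$
for $0\le t\le h$, $s_t\le j\le r+h$ and $1\le i\le\min\{r,j-t-1\}$.

Equations with different $j$ involve different variables. For fixed $j$, their coefficient vectors $\lambda_t^{\le j}\otimes a_i$ are independent by (10). So all these equations are independent. Their number exceeds the double sum in (11) by
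$$\sum_{t=0}^h\sum_{j=s_t}^{r+h}\Big(\min\{r,j-t-1\}-(j-h-1)\Big).$$

Every term here is nonnegative. By (9), the inner sum includes all $j$ with $r+t<j\le r+h$, and the corresponding terms are $h-t,h-t-1,\dots,1$. The excess is therefore at least
$$\sum_{t=0}^h\binom{h-t+1}2=\binom{h+2}3>N.$$

Consequently, the solutions in $\mathcal P\times\mathcal Z$ form a semialgebraic set of dimension less than $\dim\mathcal Z$. Its projection to $\mathcal Z$ has measure zero. By Steps 1 and 2, finitely many such projections cover every $Z$ for which dual surjectivity of order $r$ fails. **Q.E.D.**

Let $m_{\rm all}(n)$ and $m_{\rm pt}(n)$ be the least values of $m$ for which some $k$, some convex cone $\mathsf D\subseteq\Re^k$ and some bilinear mapping satisfy $(B_{\rm all})$ and $(B_{\rm pt})$, respectively.

**Corollary 4.3** *For all $n\ge2$,*
$$\frac{n(n+1)}2\le m_{\rm pt}(n)\le m_{\rm all}(n)\le\frac{n(n+1)}2+n\left\lceil(3n^2)^{1/3}\right\rceil .$$
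*In particular, both quantities equal $(1/2+o(1))n^2$. Moreover, $m_{\rm pt}(n)\le n^2/2+n^{3/2}+O(n)$.*

**Proof.** The lower bound follows from Theorem 2.4(iii) and Theorem 4.1 with $r=n$. For the upper bound, apply Theorem 4.2 with $h=\lceil(3n^2)^{1/3}\rceil$, for which $\binom{h+2}3>h^3/6\ge n^2/2>N$. The last assertion follows from Corollary 3.4. **Q.E.D.**

## 5 Concluding remarks

We have characterized the $\mathsf D$-induced bi-polar theorem with and without closure, and found its exact generic thresholds for the lexicographic order. The least dimension of a dual space giving exact recovery has been determined only to leading order. For $n=2$ it equals $3$, by Theorem 4.1 and the example in Section 2.

We close with two questions. (1) What are the orders of growth of $m_{\rm pt}(n)-n^2/2$ and $m_{\rm all}(n)-n^2/2$? Our bounds place them between $n$ and $n^{3/2}$, and between $n$ and $n^{5/3}$, respectively. (2) The construction in Theorem 4.2 succeeds with probability one for Gaussian data. Is there an explicit mapping with $(B_{\rm all})$ and $m=(1/2+o(1))n^2$?

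## References

[1] A. Benavoli, A. Facchini, J. Vicente-Pérez, and M. Zaffalon, *A polarity theory for sets of desirable gambles*, arXiv:1705.09574, 2017.

[2] J. Bochnak, M. Coste, and M.-F. Roy, Real Algebraic Geometry, Springer-Verlag, 1998.

[3] J. Brinkhuis and S. Zhang, *A D-induced duality and its applications*, Mathematical Programming 114, pp. 149–182, 2008. Statements and numbering refer to the report version of May 2003.

[4] J. Draisma, *A tropical approach to secant dimensions*, Journal of Pure and Applied Algebra 212, pp. 349–363, 2008.

[5] V.V. Gorokhovik, *Infinite-dimensional convex cones: internal geometric structure and analytical representation*, arXiv:2411.16209, 2024.

[6] P.C. Hammer, *Maximal convex sets*, Duke Mathematical Journal 22, pp. 103–106, 1955.

[7] J.E. Martínez-Legaz, *Exact quasiconvex conjugation*, Zeitschrift für Operations Research 27, pp. 257–266, 1983.

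[8] J.E. Martínez-Legaz and I. Singer, *Lexicographical separation in $\Re^n$*, Linear Algebra and its Applications 90, pp. 147–163, 1987.
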